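# Importance Weights Can Make a Convergent Actor-Critic Diverge under Experience Replay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Truncated importance sampling is used in Actor-Critics with experience replay so that they inherit the convergence of the sequential algorithm. This paper shows that it can have the opposite effect, even when the database has a fixed size and the step-sizes vanish. The setting is the Basic Actor-Critic with a linear critic and no projections. A two-state problem is given on which the sequential algorithm converges almost surely to the best policy in its class. With replay, the actor and the critic diverge with positive probability from every initial point, whatever the truncation level. This holds for step-sizes of order $t^{-\zeta}$ with $1/2<\zeta<1$, a discount $\gamma>1/2$, at least two stored tuples, and more than $18/(2\gamma-1)$ replays per step. The limits of two remedies are then determined, for bounded rewards, bounded and persistently exciting features, and regular policies. First, critic step-sizes $o(1/t)$ restore stability, and step-sizes of order $1/t$ do not. Second, for one-step estimators and critic step-sizes of order larger than $1/t$, clipping the ratios to $[1-\varepsilon,1+\varepsilon]$ is stable for all problems, database sizes and intensities if and only if $\varepsilon^2+\gamma^2\le1$.

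Key words: reinforcement learning, Actor-Critic, experience replay, importance sampling, divergence

## 1. Introduction

A sequential Actor-Critic, such as that of Kimura & Kobayashi (1998), uses each transition once. Experience replay (Lin, 1992) stores transitions and uses them many times, so the data come from policies other than the current one. Wawrzyński (2009) compensated for this with truncated products of density ratios. Related weights appear in Retrace (Munos et al., 2016), ACER (Wang et al., 2017) and V-trace (Espeholt et al., 2018).

The argument of Wawrzyński (2009) that convergence is preserved has two parts. First, if the terms of the estimator are uniformly bounded, its bias is $O(\delta^2)$, where $\delta$ is the distance between the current policy vector and the stored ones. Second, $\delta$ tends to zero, because the database has a fixed size and the step-sizes vanish. However, the actor's adjustments are proportional to the critic's temporal differences. The policy slows down if the critic stays under control, and the critic is known to stay under control if the policy slows down. We ask whether this circle can be closed.

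The known negative examples do not answer the question. Linear temporal-difference learning can diverge under a fixed off-policy distribution (Baird, 1995; Tsitsiklis & Van Roy, 1997). Off-policy actors can move in a wrong direction (Maei, 2018; Graves et al., 2023). Truncated products can define an operator of norm above one (Daley et al., 2023). In all these examples the mismatch between the policies is imposed from outside. Ying et al. (2023) showed that importance sampling is biased when the policy was trained on the same data, but their theorems concern a given batch.

The closest positive result is that of Di Castro Shashua et al. (2022). They prove convergence of a two-time-scale Actor-Critic with a finite database, a projected actor, and no importance weights.

### 1.1. Contribution

We show that the mismatch can sustain itself indefinitely. A large critic makes the actor jump, the jumps distort the weights, and the distorted weights make the critic grow faster than the step-sizes decrease. For the Basic Actor-Critic with a linear critic, under the assumptions of Section 2, the results are as follows.

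- **A counterexample.** On a two-state problem with two scalar parameters, the sequential algorithm converges almost surely. For $\gamma>1/2$, critic step-sizes of order at least $1/t$, at least two stored tuples, and a large enough constant intensity, the replaying algorithm diverges with positive probability. It does so even when started at the optimum, for every truncation level and every $\lambda\in[0,1)$ (Propositions 1 and 4).
- **A bound for other weighting rules.** Let $\lambda=0$ and let the critic step-sizes be of order larger than $1/t$. Once a tuple can be replayed twice, the only bounded, Lipschitz, nondecreasing weight function that is stable for all problems and discounts is the constant one (Propositions 6 and 7).
- **Two sharp thresholds.** For truncation and $\gamma>1/2$, the critical order of the critic step-sizes is $1/t$. In the setting of the previous point, the critical ratio of the largest to the smallest weight, over all database sizes and intensities, is $(1+\sqrt{1-\gamma^2})/(1-\sqrt{1-\gamma^2})$ (Proposition 7).

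Three ingredients have precedents. The critic grows by the classical off-policy mechanism, in which a state with a small feature is updated more often than its successor with a large one. The stability proof telescopes squared values along the trajectory, in the spirit of Schapire & Warmuth (1996). Unequal weighting of positive and negative temporal differences, which arises by itself in Section 5.2, was studied as a design choice by Mihatsch & Neuneier (2002).

Section 2 defines the algorithms and the examples. Section 3 treats the sequential algorithm and Section 4 proves the counterexample. Section 5 establishes the thresholds and Section 6 concludes.

## 2. Problem Formulation

An agent in state $s_t$ draws $a_t\sim\pi(\cdot\,;s_t,\theta_t)$, receives $r_t$, and moves to $s_{t+1}$. The critic is $x(s)^T\upsilon$. We fix $\gamma\in(0,1)$ and $\lambda\in[0,1)$, and write

$$x_t=x(s_t),\qquad g_t=\nabla_\theta\ln\pi(a_t;s_t,\theta_t),\qquad d_t(\upsilon)=r_t+(\gamma x_{t+1}-x_t)^T\upsilon .$$

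Let $\mathcal F_t$ be the history up to the arrival in $s_t$, including earlier replays. It determines $\theta_t$ and $\upsilon_t$.

A *problem* is a Markov Decision Process with a policy class and features that satisfy the following conditions.

1. Rewards and features are bounded.
2. The density $\pi$ is positive, and $\ln\pi$ has a continuous Hessian in $\theta$ of norm at most $M$.
3. There are $m$ and $\mu>0$ such that $E\big[\sum_{j=0}^{m-1}x_{t+j}x_{t+j}^T\,\big|\,\mathcal F_t\big]\succeq\mu I$ for all $t$, however the actions are chosen.

Each of the step-size sequences $\beta^\theta_t,\beta^\upsilon_t$ is positive, nonincreasing, not summable, and $O(t^{-\zeta})$ for some $\zeta>1/2$. We also assume that $t^2\beta^\theta_t$ and $t^2\beta^\upsilon_t$ are nondecreasing. This covers the usual schedules on one or two time scales.

We put $\bar\beta_t=\beta^\theta_t+\beta^\upsilon_t$ and

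$$q=\gamma\lambda,\qquad \sigma=\sqrt{1-\gamma^2},\qquad \kappa=\frac{1+\sigma}{1-\sigma}.$$

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. The Algorithms

The sequential Basic Actor-Critic is

$$\theta_{t+1}=\theta_t+d_t(\upsilon_t)\sum_{k=0}^{t-1}q^k\beta^\theta_{t-k}g_{t-k},\qquad
\upsilon_{t+1}=\upsilon_t+d_t(\upsilon_t)\sum_{k=0}^{t-1}q^k\beta^\upsilon_{t-k}x_{t-k}.\tag{1}$$

Its replaying version has a database size $N$, a constant intensity $\nu$, and a Lipschitz weight function $w:[0,\infty)\to[0,\infty)$ with $w(1)=1$.

**Algorithm 1.** At each instant $t$:

1. Execute $a_t$, store tuple $t$, which is $\langle s_t,a_t,\theta_t,r_t,s_{t+1}\rangle$, and keep only the last $N$ tuples.
2. Perform the following *replay* $\nu$ times.
   - Draw a stored index $i$ uniformly. Draw $K'$ with $P(K'=k)=(1-\lambda)\lambda^k$, and put $K=\min\{K',t-i\}$.
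   - With $\rho_j=\pi(a_j;s_j,\theta)/\pi(a_j;s_j,\theta_j)$, compute
   $$S=\sum_{k=0}^K\gamma^k\,w(\rho_i\cdots\rho_{i+k})\,d_{i+k}(\upsilon).$$
   - Set $\theta:=\theta+\beta_t^\theta\nabla_\theta\ln\pi(a_i;s_i,\theta)\,S$ and $\upsilon:=\upsilon+\beta_t^\upsilon x_iS$.

For $w(\rho)=\min\{\rho,b\}$ this is Algorithm 4 of Wawrzyński (2009), with $\gamma\lambda$ factored as in the experiments there. That paper does not say what happens when the sum runs past the newest tuple, so we cut it at that tuple. For $\lambda=0$ no such convention is needed.

Let $\delta_t$ be the largest distance between a stored $\theta_i$ and a policy vector used in a replay at instant $t$. Algorithm 1 is *stable* on a problem if, from every initial point, almost surely $\upsilon_t$ is bounded and $\delta_t\to0$.

### 2.2. Two Problems

In both problems the feature is scalar and the transitions do not depend on the actions. Actions lie in $\mathbb R^{n_a}$, and the reward is

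$$r_t=f(a_t),\qquad f(a)=e^{-|a|^2/2}-2^{-n_a/2}\in[-1,1].$$

A *controlled* state $s$ has its own block $\theta(s)\in\mathbb R^{n_a}$ of the policy vector. In an *uncontrolled* state, $\theta(s)\equiv0$. The action is $a_t=\theta_t(s_t)+\xi_t$, with independent standard normal $\xi_t$. The expected reward at mean action $y$ is

$$J(y)=2^{-n_a/2}\big(e^{-|y|^2/4}-1\big).$$

Hence $\theta=0$ is the best policy in the class, and $\upsilon=0$ represents its value function exactly. As $|y|\to\infty$, $J(y)$ tends to the infimum of the reward.

**Problem I.** The states are independent and uniform on $\{A,B\}$, and $n_a=1$. State $A$ is uncontrolled and has $x(A)=1$. State $B$ is controlled and has $x(B)=3$.

**Problem II.** The states $1,\dots,2N$ are visited cyclically, starting from state 1. Even states are controlled. Odd states are either all controlled or all uncontrolled. The feature is $1$ in odd states and $\sqrt\kappa=(1+\sigma)/\gamma$ in even states. Thus

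$$\gamma x_{t+1}-x_t=\begin{cases}\sigma&t\text{ odd},\\-\sigma\sqrt\kappa&t\text{ even},\end{cases}\qquad
x_t(\gamma x_{t+1}-x_t)=\begin{cases}\sigma&t\text{ odd},\\-\sigma\kappa&t\text{ even}.\end{cases}\tag{2}$$

We allow the features of Problem II to be multiplied by a common positive factor. After rescaling $\upsilon$, this only multiplies $\beta^\upsilon_t$ by the square of the factor.

### 2.3. Two Standard Facts

**(F1)** Let $Z_t$ be $\mathcal G_{t+\tau}$-measurable for a filtration $(\mathcal G_t)$, with $E[Z_t|\mathcal G_t]=0$ and $\sum_tE|Z_t|^2\le v^2$. Then $\sum_tZ_t$ converges almost surely, and the supremum of the norms of its partial sums has $L^2$ norm at most $2\tau v$. To see this, split the series into $\tau$ martingales and apply Doob's inequality.

Suppose that for each $k$ the sequence $(Z_{t,k})_t$ satisfies these conditions with $\tau=k+2$ and a common $v$. Then $\sum_t\sum_{k<t}q^kZ_{t-k,k}$ converges almost surely, by dominated convergence in $k$.

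**(F2)** (Robbins & Siegmund, 1971.) Let $X_t\ge0$ be adapted, with $E[X_{t+1}|\mathcal G_t]\le(1+\epsilon_t)X_t+\epsilon_t$ for a summable nonnegative sequence $\epsilon_t$. Then $X_t$ converges almost surely to a finite limit.

## 3. Convergence of the Sequential Algorithm

**Proposition 1.** *On Problems I and II, from every initial point, the recursion (1) satisfies $(\theta_t,\upsilon_t)\to(0,0)$ almost surely. For $\lambda=0$ this remains true if $\mathcal F_{t+1}$-measurable errors with almost surely convergent sums are added to both equations.*

**Proof:** Constants in this proof may depend on the sample path.

*The critic is bounded.* Write $\beta_t=\beta_t^\upsilon$ and $y_t=\sum_{k<t}q^k\beta_{t-k}x_{t-k}$. Since $\beta_{t-k}\le(k+1)^2\beta_t$, we have $y_t=O(\beta_t)$. The critic obeys

$$\upsilon_{t+1}=(1+A_t)\upsilon_t+y_tr_t,\qquad A_t=y_t(\gamma x_{t+1}-x_t).$$

In Problem I, the term $k=0$ of $A_t$ has mean $(4\gamma-5)\beta_t\le-\beta_t$, and the other terms have nonpositive means. The series $\sum(A_t-EA_t)$ converges by (F1).

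In Problem II, $y_t$ equals $\beta_t(x_t+qx_{t+1})/(1-q^2)$ up to summable errors. By (2), the sum of $(x_t+qx_{t+1})(\gamma x_{t+1}-x_t)$ over two consecutive instants is $\sigma(1-\kappa)<0$.

Since $|1+A|\le e^{A+A^2/2}$, in both problems

$$\prod_{j\le t<n}|1+A_t|\le C\exp\Big(-c\sum_{j\le t<n}\beta_t\Big)\qquad\text{for all }j\le n.$$

Consider any recursion $u_{t+1}=(1+A_t)u_t+\beta_tb_t+e_t$ with $\sum e_t$ convergent. Adding $\sum_{j\ge t}e_j$ to $u_t$ removes $e_t$ and changes $b_t$ by $o(1)$. By variation of constants, $u_t$ is bounded if $b_t$ is bounded, and $u_t\to0$ if $b_t\to0$. In particular, $\upsilon_t$ is bounded.

*The actor converges.* Given $\mathcal F_t$, the mean of $g_td_t(\upsilon_t)$ is $\nabla J(\theta_t(s_t))$ in the visited block and zero elsewhere. The centered terms, multiplied by $\beta^\theta_t$, have a convergent sum by (F1). Here and below, (F1) is applied after multiplying by the indicator of $|\upsilon_t|\le R$, for each integer $R$.

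For $\lambda>0$ there are also the terms $q^k\beta^\theta_jg_jd_{j+k}(\upsilon_{j+k})$ with $k\ge1$. Let $\hat d_{j,k}$ be the value of this temporal difference under the same states and noises, but with the parameters frozen at $(\theta_j,\upsilon_j)$. One step changes the parameters by $O(\bar\beta_t\ln(t+1))$, and $f$ is Lipschitz. Therefore

$$d_{j+k}(\upsilon_{j+k})-\hat d_{j,k}=O\big(k\bar\beta_j\ln(j+k+1)\big),$$

and the replacement changes the series by an absolutely convergent one. The variable $\hat d_{j,k}$ does not involve $\xi_j$, so $E[g_j\hat d_{j,k}|\mathcal F_j]=0$. By (F1), the terms with $k\ge1$ have a convergent sum.

It follows that each block $u_t=\theta_t(s)$ satisfies

$$u_{t+1}=(1-\alpha_t)u_t+e_t,\qquad \alpha_t=\beta^\theta_t\,\mathbf 1\{s_t=s\}\,2^{-n_a/2-1}e^{-|u_t|^2/4},$$

with $\sum e_t$ convergent. Put $T_t=\sum_{j\ge t}e_j$, which tends to zero. Then

$$u_{t+1}+T_{t+1}=(1-\alpha_t)(u_t+T_t)+\alpha_tT_t.$$

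Eventually $\alpha_t\le1$, so $u_t$ is bounded. Hence $\sum\alpha_t=\infty$, and $u_t\to0$.

*The critic converges.* The series $\sum y_t\big(r_t-J(\theta_t(s_t))\big)$ converges by (F1), and $J(\theta_t(s_t))\to0$. The first part of the proof now gives $\upsilon_t\to0$. ■

## 4. Divergence under the Randomized-Truncated Estimator

Throughout this section Algorithm 1 runs on Problem I with $w(\rho)=\min\{\rho,b\}$, where $1\le b\le\infty$. We assume

$$h:=\frac{\nu(2\gamma-1)}2-9>0,\qquad h\,\liminf_{t\to\infty}t\beta_t^\upsilon>8.\tag{3}$$

The mechanism is as follows. Suppose that $|\upsilon|$ is much larger than $1/\beta_t^\theta$. Replaying a new tuple that starts in $B$ throws $\theta$ far away, and all stored $B$-tuples lose their weight. The $A$-tuples keep ratio 1, and on average they enlarge $|\upsilon|$. We first analyze a process in which the weights are exactly 0 or 1. We then show that the algorithm follows it forever.

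### 4.1. An Idealized Process

Fix $t_0$ with $\beta^\upsilon_{t_0}\le1/18$. Condition on the states up to $s_{t_0}$, on the draws $(i,K)$ before instant $t_0$, and on the actions taken in $A$ before $t_0$. Call this past *quiet* if all those draws had $s_i=A$ and $K=0$. After a quiet past, $\theta_{t_0}=\theta_1$, the value $\upsilon_{t_0}$ is determined, and the noises of the $B$-tuples are still independent and standard normal. For $t_0=1$ every past is quiet.

Number the replays from instant $t_0$ onward by $n=0,1,\dots$. Replay $n$ takes place at instant $t_n$ and draws $(i_n,K_n)$.

A $B$-tuple is *fresh* when it is stored. A *hit* is a replay whose index $i_n$ is a fresh tuple. After a hit, all stored $B$-tuples become *stale* and remain so. These notions depend only on the states and the draws.

Let $k_n\in\{0,\dots,K_n+1\}$ be the number of tuples among $i_n,\dots,i_n+K_n$ that precede the first stale one. Define

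$$m_n=\gamma^{k_n}x_{i_n+k_n}-x_{i_n},\qquad \Gamma_n=x_{i_n}m_n\in[-9,2].$$

If rewards were zero, stale ratios were 0, and all other ratios were 1, the sum $S$ would telescope to $m_n\upsilon$. The corresponding critic and actor are

$$P_n=\prod_{k<n}(1+\beta^\upsilon_{t_k}\Gamma_k),\qquad \Theta_n=\sum_{\text{hits }k<n}\beta^\theta_{t_k}m_kP_k\,\xi_{i_k}.$$

Each factor of $P_n$ lies in $[1/2,2]$. At a hit, $|m_n|\ge3(1-\gamma)$.

**Proposition 2.** *For every $\epsilon>0$ there is $L$, independent of $t_0$ and of the quiet past, such that with conditional probability at least $1-\epsilon$ there are infinitely many hits and the following hold.*

*(a) For $k\le n$, both $\exp\big(h\sum_{t_k\le t<t_n}\beta_t^\upsilon\big)$ and $(t_n/t_k)^8$ are at most $LP_n/P_k$.*

*(b) $|\xi_j|\le Lj$ for every $B$-tuple $j$.*

*(c) If $k=0$ or $k\ge n-N\nu$, and one of the replays $\max\{k,n-N\nu\},\dots,n-1$ is a hit, then $|\Theta_n-\Theta_k|\ge P_n/(Lt_n^4)$.*

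**Proof:** (a) Let $\Gamma^0_n$ be the value that $\Gamma_n$ would take if all $B$-tuples were stale. With $i=i_n$,

$$\Gamma^0_n=\sum_{k=0}^{K_n}\gamma^k(\gamma x_{i+k+1}-1)\,\mathbf 1\{s_i=\dots=s_{i+k}=A\}.$$

The draws are independent of the states. For $t_n\ge t_0+N$, every term therefore has a nonnegative mean, and the first has mean $(2\gamma-1)/2$.

Let $j(i)$ be the first $j\ge i$ with $s_j=B$. We have $\Gamma_n=\Gamma^0_n$ unless $j(i_n)$ is stored and fresh. In that case $\Gamma_n\ge\Gamma_n^0-9$.

To count these exceptions, consider the replays from the storing of $j(i)$ up to and including the first draw of $j(i)$, or all later replays if it is never drawn. Let $Y_i\le N\nu$ be the number of them that draw $i$. Every exception with index $i$ is counted in $Y_i$. In each of these replays, $i$ is at most as likely to be drawn as $j(i)$, and $j(i)$ is drawn in at most one of them. Hence $EY_i\le1$ for $i\ge t_0$.

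Put $Z_t=\sum_{n:t_n=t}\Gamma_n^0-9Y_t$. This variable is bounded and depends only on the states and draws at instants $t-N+1,\dots,t+N$. For $t\ge t_0+N$ it is independent of the past, and $EZ_t\ge h$. The step-sizes are nonincreasing and square summable, and $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Thus

$$\ln(P_n/P_k)\ge\sum_{t_k\le t<t_n}\beta_t^\upsilon Z_t-C.$$

By (F1), the supremum of the absolute partial sums of $\sum\beta_t^\upsilon(Z_t-EZ_t)$ is bounded in $L^2$, uniformly in $t_0$ and the past. This gives the first bound with probability at least $1-\epsilon/3$. The second follows because $h\beta^\upsilon_t\ge8/t$ for large $t$.

(b) By Chebyshev's inequality, this fails with probability at most $\sum_j(Lj)^{-2}$.

(c) Condition on all states and draws. No tuple is hit twice, so $\Theta_n-\Theta_k$ is a centered normal variable. Its standard deviation is at least

$$3(1-\gamma)\beta^\theta_{t_n}2^{-N\nu}P_n\ge cP_n/t_n^2.$$

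The bound therefore fails for a given pair $(k,n)$ with probability at most $C/(Lt_n^2)$. There are at most $\nu(N\nu+1)$ pairs per instant, so the total is at most $C/L$.

Finally, a hit occurs whenever $s_t=B$ and the first draw of instant $t$ is $i=t$. For $t>t_0$ these events are independent and have probability at least $1/(2N)$. ■

### 4.2. The Algorithm Follows the Idealized Process

We say that a run *explodes* if

$$|\theta_t|\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\,|\upsilon_t|\exp\Big(-h\sum_{j<t}\beta_j^\upsilon\Big)>0.$$

**Proposition 3.** *For every $L$ there is $R$, independent of $t_0$, $\theta_1$ and the quiet past, such that the run explodes whenever the event of Proposition 2 holds and $|\upsilon_{t_0}|\ge Rt_0^8$.*

**Proof:** Let $\vartheta_n,v_n$ be the parameters just before replay $n$, and let $S_n$ be its sum. Constants below may depend on $L$, but not on $R$, $t_0$, $\theta_1$ or $n$. For large $R$ we prove by induction that

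$$|S_n-m_nv_n|\le N+1,\tag{4}$$

$$|a_{i_n}-\vartheta_n-\xi_{i_n}|\le|v_n|^{-1}\ \text{ if $n$ is a hit},\qquad|\vartheta_{n+1}-\vartheta_n|\le v_n^{-2}\ \text{ otherwise}.\tag{5}$$

Assume (4) and (5) for all replays before $n$.

*The critic.* By (4), $v_{k+1}/P_{k+1}-v_k/P_k=O(1/P_{k+1})$ for $k<n$. By (a), $\sum_{j>k}1/P_j\le Ct_k/P_k$. Hence

$$|v_k-(v_n/P_n)P_k|\le Ct_k\qquad(k\le n).\tag{6}$$

Taking $k=0$ and $R$ large, and using (a) again, we obtain

$$|v_n|\ge\tfrac12Rt_0^8P_n\ge\frac{R\,t_n^8}{2L}.\tag{7}$$

Together, (6) and (7) give $|v_k|\ge c|v_n|$ for $n-N\nu\le k\le n$.

*The actor.* By (4), (5), (b) and (6), a hit $k<n$ changes the actor by

$$\beta^\theta_{t_k}\big(\xi_{i_k}+O(1/|v_k|)\big)\big(m_kv_k+O(1)\big)=\frac{v_n}{P_n}(\Theta_{k+1}-\Theta_k)+O(t_k^2).\tag{8}$$

*The ratios at replay $n$.* An $A$-tuple has ratio 1. Let $j$ be a stored $B$-tuple, and let $k$ be the first numbered replay after it was stored. Then $n-k\le N\nu$, $\theta_j=\vartheta_k$, and

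$$\rho_j=e^{(\xi_j^2-y^2)/2},\qquad y=|a_j-\vartheta_n|=|\xi_j-(\vartheta_n-\vartheta_k)|.$$

If $j$ is fresh, none of the replays $k,\dots,n-1$ is a hit. By (5) and (b),

$$|\vartheta_n-\vartheta_k|\le Cv_n^{-2},\qquad|\rho_j-1|\le Ct_nv_n^{-2}.\tag{9}$$

If $j$ is stale, one of these replays is a hit. By (5), (8) and (c),

$$|\vartheta_n-\vartheta_k|\ge|v_n|/(Lt_n^4)-Ct_n^2.$$

For large $R$, (7) and (b) then give $y\ge|v_n|^{1/2}\ge2|\xi_j|$, and so

$$(1+y)\rho_j\le(1+y)e^{-3y^2/8}\le v_n^{-4}.\tag{10}$$

*The inductive step.* Since $b\ge1$, (9) and (10) show that every weight in $S_n$ is within $Ct_nv_n^{-2}$ of its idealized value 0 or 1. There are at most $N$ terms, and $|r_j|\le1$. Thus $|S_n-m_nv_n|\le N+Ct_n/|v_n|$, which gives (4) for large $R$.

If $n$ is a hit, (5) follows from (9). If $i_n$ is an $A$-tuple, the actor does not move. If $i_n=j$ is stale, every weight is at most $C\rho_j$, so the actor moves by at most $Cy\rho_j|v_n|\le v_n^{-2}$. The induction is complete.

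The growth of the critic follows from (7) and (a). If replay $n-1$ is a hit, then summing (8) and (5) and applying (c) with $k=0$ gives

$$|\vartheta_n-\vartheta_0|\ge\frac{|v_n|}{Lt_n^4}-Ct_n^3\ge\frac{R\,t_n^4}{2L^2}-Ct_n^3.$$

This tends to infinity along the hits. By (5) and (7), all other replays together move the actor by a finite distance. Hence $|\theta_t|\to\infty$. ■

### 4.3. The Counterexample

**Proposition 4.** *Run Algorithm 1 on Problem I with $w(\rho)=\min\{\rho,b\}$, any $b\in[1,\infty]$, and any $\lambda\in[0,1)$. Assume (3).*

*(a) If $N\ge2$, the run explodes with positive probability from every initial point.*

*(b) If $\beta_1^\upsilon\le1/18$, then for every $N\ge1$ the probability of explosion tends to one as $|\upsilon_1|\to\infty$.*

*In an exploding run, the expected reward in state $B$ tends to the infimum of the reward.*

**Proof:** Part (b) is Propositions 2 and 3 with $t_0=1$.

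For (a), take the $R$ that corresponds to $\epsilon=1/2$. For any $t_0$, the following event has positive probability:

- the states up to $s_{t_0}$ alternate $A,B,A,\dots$;
- every replay before $t_0$ draws the newest $A$-tuple and $K=0$;
- every reward received in $A$ before $t_0$ is at least $0.2$ if $\upsilon_1\ge0$, and at most $-0.2$ otherwise.

Such a past is quiet. Each of its replays changes $|\upsilon|$ to at least $(1+(3\gamma-1)\beta_t^\upsilon)|\upsilon|+0.2\beta_t^\upsilon$. Since $\nu(3\gamma-1)>h$, we obtain $|\upsilon_{t_0}|\ge c\exp(h\sum_{t<t_0}\beta_t^\upsilon)$ for $t_0\ge2$. By (3), this exceeds $Rt_0^8$ for a large $t_0$. Given such a past, the run explodes with probability at least $1/2$. ■

If $t\beta_t^\upsilon\to\infty$, condition (3) reduces to $\gamma>1/2$ and $\nu>18/(2\gamma-1)$. The cart-pole values of Wawrzyński (2009), namely $\gamma=0.95$, $\lambda=0.5$, $b=2$, $N=10^5$ and $\nu=1000$, are covered.

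The large initial critic in (b) can be traded for shaped rewards. Starting from $\upsilon_1=R$ gives the same actor as starting from $\upsilon_1=0$ with $R(\gamma x_{t+1}-x_t)$ added to the reward.

## 5. The Limits of Stable Replay

From now on $w$ is bounded, with $w_-=\inf w$ and $w_+=\sup w$.

### 5.1. Sufficient Conditions

**Proposition 5.** *Algorithm 1 is stable on every problem in each of the following cases:*

*(i) $\lambda=0$ and $1+(N\nu-1)w_+<\kappa\,\big(1+(N\nu-1)w_-\big)$;*

*(ii) $\gamma w_+<w_-$;*

*(iii) $t\beta_t^\upsilon\to0$.*

*If one of these holds and $\lambda=0$, the iterates satisfy (1) with step-sizes $\nu\beta_t^\theta,\nu\beta_t^\upsilon$, up to additive errors with almost surely convergent sums.*

**Proof:** Steps 1 and 2 concern cases (i) and (ii).

*Step 1: a bound that holds whatever the actor does.* Fix $t\ge N$ and $\upsilon$, and write $V_j=x_j^T\upsilon$. Let $\Delta$ be the sum of $V_iS$ over the replays of instant $t$, computed with the actual weights but with the critic frozen at $\upsilon$. We claim that its mean over the draws satisfies

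$$E\Delta\le\sum_{j=0}^{N-1}F_j(V_{t-j},V_{t-j+1})+C,\qquad\sum_{j=0}^{N-1}F_j(X,Y)\le c_*(Y^2-X^2)-\eta X^2,\tag{11}$$

for some $c_*\in\mathbb R$ and $\eta>0$. The functions $F_j$ are independent of $t$, locally Lipschitz, and homogeneous of degree two.

It suffices to prove this for zero rewards and with $2\eta$ in place of $\eta$. Indeed, the rewards contribute at most $C\sum_j|V_{t-j}|\le(\eta/N)\sum_jV_{t-j}^2+C$.

In case (i), each replay draws each tuple with probability $1/N$. If the first replay draws $i=t$, its weight is exactly 1. Bound every other weight by its worst value in $[w_-,w_+]$. This gives functions $F_j$ whose sum is the maximum of $WX(\gamma Y-X)$ over

$$\frac{1+(N\nu-1)w_-}N\le W\le\frac{1+(N\nu-1)w_+}N.$$

By (i), for some $c_*>0$ this interval lies strictly between $2c_*/(1+\sigma)$ and $2c_*/(1-\sigma)$. These numbers are the roots of $\gamma^2W^2-4c_*W+4c_*^2$. Hence, for some $\eta>0$ and all $W$ in the interval,

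$$WX(\gamma Y-X)\le c_*Y^2+\Big(\frac{\gamma^2W^2}{4c_*}-W\Big)X^2\le c_*(Y^2-X^2)-2\eta X^2.$$

In case (ii), center the weights at the midpoint of their range. The constant part telescopes, so

$$V_iS\le\frac{w_++w_-}2V_i(\gamma^{K+1}V_{i+K+1}-V_i)+\frac{w_+-w_-}2\sum_{k=0}^K\gamma^k|V_i|\big(\gamma|V_{i+k+1}|+|V_{i+k}|\big).$$

Apply $|XY|\le(X^2+Y^2)/2$ to the cross terms. The result is a combination of squares whose coefficients sum to $(\gamma w_+-w_-)\sum_{k\le K}\gamma^k<0$. Average over the draws. Assign the term in $V_{t-j}^2$ to $F_j$, and the term in $V_{t+1}^2$ to $F_0$. This proves (11).

*Step 2: the critic.* Define

$$H_t(\upsilon)=\sum_{j=1}^{N-1}\sum_{k=j}^{N-1}F_k(V_{t-j},V_{t-j+1})-c_*V_t^2.$$

Then (11) gives $E\Delta\le H_t(\upsilon)-H_{t+1}(\upsilon)-\eta V_t^2+C$.

Write $\beta_t=\beta^\upsilon_t$ and $U_t=1+|\upsilon_t|^2+2\beta_tH_t(\upsilon_t)$. This variable is $\mathcal F_t$-measurable, and for large $t$ it is within a factor 2 of $1+|\upsilon_t|^2$. A replay changes $\upsilon$ by at most $C\beta_t(1+|\upsilon_t|)$. Therefore

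$$|\upsilon_{t+1}|^2=|\upsilon_t|^2+2\beta_t\Delta+O(\beta_t^2U_t),$$

with $\Delta$ taken at $\upsilon=\upsilon_t$. It follows that for large $t$

$$E[U_{t+1}|\mathcal F_t]\le(1+\epsilon_t)U_t-2\eta\beta_t(x_t^T\upsilon_t)^2+C\beta_t,\qquad|U_{t+1}-U_t|\le C\beta_tU_t,$$

where $\epsilon_t=C(\beta_t^2+\beta_t-\beta_{t+1})=o(\beta_t)$. Summing over $m$ instants and using condition 3, we obtain

$$E[U_{t+m}-U_t|\mathcal F_t]\le-c\beta_t(U_t-C_0)$$

for a constant $C_0$ and all large $t$.

The function $\Phi(U)=\max\{U-C_0,0\}^2$ satisfies $\Phi(U+y)\le\Phi(U)+\Phi'(U)y+y^2$. Hence

$$E[\Phi(U_{t+m})|\mathcal F_t]\le\Phi(U_t)+C\beta_t^2\big(1+\Phi(U_t)\big).$$

By (F2), applied along each residue class modulo $m$, $\upsilon_t$ is almost surely bounded.

*Step 3: the actor.* From here on, constants may depend on the sample path. In all three cases $|\upsilon_t|=O(t^{1/4})$. In case (iii) this follows from $1+|\upsilon_{t+1}|\le(1+C\beta_t^\upsilon)(1+|\upsilon_t|)$.

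Condition 2 gives

$$\pi(a;s,\theta+y)\ge\pi(a;s,\theta)\exp\big(y^T\nabla_\theta\ln\pi(a;s,\theta)-M|y|^2/2\big).$$

Integration over $a$ yields $E[e^{y^Tg_t}|\mathcal F_t]\le e^{M|y|^2/2}$. By the Borel–Cantelli lemma, $|g_t|=O(\ln t)$.

Let $D_t$ be the length of the largest actor adjustment at instant $t$. Then

$$\delta_t\le N\nu\max_{t-N<j\le t}D_j,\qquad D_t\le C\beta_t^\theta(1+|\upsilon_t|)(\ln t+\delta_t).\tag{12}$$

Since $\beta^\theta_t(1+|\upsilon_t|)=O(t^{-1/4})$, eventually $D_t\le\frac14+\frac14\max_{j\le t}D_j$. So $D_t$ is bounded, and (12) then gives $\delta_t=O(t^{-1/4}\ln t)$. Moreover, $|\ln\rho_i|\le|g_i|\delta_t+M\delta_t^2/2$, so all weights tend to 1.

It remains to bound the critic in case (iii). Choose $l<1<u$ with $\gamma u<l$. Modify the algorithm by clipping all weights to $[l,u]$ from instant $T$ onward. Steps 1 and 2 apply to the modified algorithm, so its critic is bounded. It coincides with the original run with a probability that tends to one as $T\to\infty$. This proves stability in all three cases.

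*Step 4: comparison with (1).* Let $\lambda=0$. With $\upsilon_t$ bounded, (12) gives $\delta_t=O(\bar\beta_t\ln t)$, and the weights are $1+O(\bar\beta_t\ln^2t)$. Put $\phi_i=g_id_i(\upsilon_i)$, which is $O(\ln i)$. A replay of tuple $i$ changes $\theta$ by $\beta_t^\theta\phi_i+O(\bar\beta_t^2\ln^3t)$, and these errors are summable.

Replace $\phi_i$ by its average over the database. The differences form a martingale with an almost surely finite sum of conditional variances, so their series converges. Finally,

$$\sum_{t\le T}\beta_t^\theta\,\frac\nu N\sum_{t-N<i\le t}\phi_i-\nu\sum_{t\le T}\beta_t^\theta\phi_t$$

converges as $T\to\infty$. This holds because $\sum_i(\beta_i^\theta-\beta^\theta_{i+N})\ln i<\infty$ and the boundary terms vanish. The same argument applies to the critic. ■

Propositions 1 and 5 identify the cause of the divergence. For $\lambda=0$, replay with no correction, $w\equiv1$, converges almost surely to $(0,0)$ on both problems, for every $N$ and $\nu$.

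### 5.2. A Lower Bound for General Weight Functions

Once the database is full, a tuple is drawn $\nu$ times on average. It is drawn at least once with probability

$$p=1-(1-1/N)^{N\nu}.$$

Note that $p<\nu$ whenever $N\nu>1$. The next result does not require $w$ to be monotone, so it also covers rules that discard both very small and very large ratios.

**Proposition 6.** *Let $\lambda=0$ and $t\beta_t^\upsilon\to\infty$. Let $w_0=w(0)\le1$ and $w_\infty=\max\{1,\liminf_{\rho\to\infty}w(\rho)\}$. Suppose that*

$$p+(\nu-p)w_\infty>\kappa\,\big(p+(\nu-p)w_0\big).\tag{13}$$

*Then there is an instance of Problem II on which, with probability tending to one as $\upsilon_1\to+\infty$, we have $\liminf_t\beta_t^\theta\upsilon_t>0$ and $\theta_t$ does not converge.*

**Proof:** Let the odd states be controlled if and only if $w_\infty>1$. By scaling the features, we may assume $\beta_1^\upsilon w_+\kappa\le1/2$. Put $c_0=1/(4w_+)$ and $\ell=\sigma c_0/4$. The dimension $n_a$ is chosen below.

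*The weights of one tuple.* Each state occurs in the database at most once. So the ratio of a controlled tuple $i$ changes only when that tuple is replayed. The ratio equals $\exp((|\xi_i|^2-|e|^2)/2)$, where $e=a_i-\theta(s_i)$. Initially $e=\xi_i$, and each replay multiplies $e$ by $1-\beta_t^\theta w(\rho_i)d_i(\upsilon)$.

Suppose that $\beta_t^\theta\le\ell$ and $\beta_t^\theta\upsilon\in[c_0/2,3c_0]$ at all replays of tuple $i$. We apply (2).

- For odd $i$, $\ell\le\beta_t^\theta d_i\le1/w_+$. If the state is controlled, $|e|$ never increases, and after the first replay $\rho_i\ge e^{\ell|\xi_i|^2/2}$.
- For even $i$, $\beta_t^\theta d_i\le-\ell$. So $|e|$ never decreases, and after the first replay $\rho_i\le e^{-\ell|\xi_i|^2/2}$.

For odd $i$, let $\omega_i$ be the infimum of $w$ on $[e^{\ell|\xi_i|^2/2},\infty)$, or 1 if the state is uncontrolled. For even $i$, let $\omega_i$ be the supremum of $w$ on $[0,e^{-\ell|\xi_i|^2/2}]$. If tuple $i$ is drawn $Q_i$ times, put

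$$W_i=\mathbf 1\{Q_i\ge1\}+\max\{Q_i-1,0\}\,\omega_i.$$

The total weight of the tuple is at least $W_i$ for odd $i$ and at most $W_i$ for even $i$.

Define $Z_i=\sigma W_i$ for odd $i$ and $Z_i=-\sigma\kappa W_i$ for even $i$. These variables are bounded, and $Z_i$ depends only on $\xi_i$ and the draws at instants $i,\dots,i+N-1$.

Let $i\ge N$ and $n_a\to\infty$, so that $|\xi_i|\to\infty$ in probability. Then $\liminf EW_i\ge p+(\nu-p)w_\infty$ for odd $i$, and $EW_i\to p+(\nu-p)w_0$ for even $i$. By (13), we can fix $n_a$ so that $EZ_i+EZ_{i+1}=2h'>0$.

*A barrier.* Let $\Lambda_t=\beta_t^\theta\upsilon_t$. If $t$ is large and $\Lambda_t\ge c_0$, then $\Lambda_{t+1}$ and all values of $\beta^\theta_t\upsilon$ during instant $t$ are within a factor $1.2$ of $\Lambda_t$. Also $1/\upsilon=O(\beta^\theta_t)$, so a replay of tuple $i$ changes $\ln\upsilon$ by

$$\beta_t^\upsilon\,w(\rho_i)\,x_i(\gamma x_{i+1}-x_i)+O(\bar\beta_t^2).$$

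Fix a large $t_0$. Suppose that $\Lambda_{t_0}\ge2c_0$ and that $\Lambda_t$ later falls below $c_0$, for the first time at $t_2$. Let $t_1<t_2$ be the last instant with $\Lambda_{t_1}\ge2c_0$. All replays at instants $t_1,\dots,t_2-1$ then have $\beta^\theta_t\upsilon\in[c_0/2,3c_0]$.

Group these replays by tuple. Tuples whose stay in the database crosses $t_1$ or $t_2$ contribute $O(\beta^\upsilon_{t_0})$. Replacing $\beta^\upsilon_t$ by $\beta^\upsilon_i$ also costs $O(\beta^\upsilon_{t_0})$ in total. Since $\ln(\beta^\theta_t/\beta^\theta_{t+1})\le2/t$, we obtain

$$\ln\frac{\Lambda_{t_2}}{\Lambda_{t_1}}\ge\sum_{t_1\le t<t_2}\Big(h'\beta_t^\upsilon-\frac2t\Big)+\sum_{t_1\le t<t_2}\beta_t^\upsilon(Z_t-EZ_t)-o(1),$$

where the last term is deterministic and vanishes as $t_0\to\infty$.

For large $t_0$ the first sum is nonnegative. By (F1), with a probability that tends to one as $t_0\to\infty$, the second sum is at least $-1/4$ for all $t_2>t_1\ge t_0$. This event does not depend on $\upsilon_1$. On it the right side exceeds $-\ln2$, whereas the left side is below $-\ln2$. So on this event $\Lambda_t\ge c_0$ for all $t\ge t_0$.

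Each replay maps $\upsilon\ge0$ to at least $\upsilon/2-1$. Hence $\Lambda_{t_0}\ge2c_0$ holds surely once $\upsilon_1$ is large enough.

Finally, on the same event, every sufficiently late even tuple with $Q_i\ge1$ moves its block of $\theta$ by at least $\ell|\xi_i|$ between instants $i$ and $i+N$. Almost surely infinitely many such tuples have $|\xi_i|\ge1$. Thus $\theta_t$ does not converge. ■

### 5.3. The Thresholds

**Proposition 7.**

*(a) Let $w(\rho)=\min\{\rho,b\}$ with $1\le b<\infty$, and let $\gamma>1/2$, $\lambda\in[0,1)$ and $N\ge2$. If $t\beta_t^\upsilon\to0$, Algorithm 1 is stable on every problem for every $\nu$. If $\liminf t\beta_t^\upsilon>0$, it is unstable on Problem I for all large $\nu$.*

*In the remaining parts, let $\lambda=0$ and $t\beta_t^\upsilon\to\infty$, and let $w$ be bounded and nondecreasing.*

*(b) For a given $\gamma$, Algorithm 1 is stable on every problem for all $N$ and $\nu$ if and only if*

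$$w_+\le\frac{1+\sqrt{1-\gamma^2}}{1-\sqrt{1-\gamma^2}}\;w_-.$$

*In particular, clipping to $[1-\varepsilon,1+\varepsilon]$ with $0\le\varepsilon\le1$ has this property if and only if $\varepsilon^2+\gamma^2\le1$.*

*(c) For given $N,\nu$ with $N\nu>1$, Algorithm 1 is stable on every problem for every $\gamma$ if and only if $w\equiv1$.*

**Proof:** Part (a) combines Proposition 5(iii) and Proposition 4(a).

For nondecreasing $w$ we have $w_0=w_-$ and $w_\infty=w_+$. If $w_+\le\kappa w_-$, condition (i) of Proposition 5 holds because $\kappa>1$. If $w_+>\kappa w_-$, then (13) holds for every $N$ and all large $\nu$. This proves (b).

In (c), $w\equiv1$ satisfies condition (ii) of Proposition 5. For any other $w$ we have $(\nu-p)(w_+-w_-)>0$. Since $\kappa\to1$ as $\gamma\to1$, (13) holds for $\gamma$ close to 1. ■

### 5.4. Discussion

The variance and bias bounds of Wawrzyński (2009) are not contradicted, since they assume uniformly bounded scores and temporal differences. What fails is the passage from these bounds to the preservation of convergence. In Problem I the sequential algorithm keeps its temporal differences bounded almost surely, and the replaying algorithm does not.

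Truncation bounds the weights from above, whereas the divergence in Problem I comes from weights near zero. By Proposition 7(b), a lower bound is needed as well. For one-step estimators, the widest symmetric interval that is always stable has $\varepsilon\approx0.31$ at $\gamma=0.95$ and $\varepsilon\approx0.14$ at $\gamma=0.99$. Such clipping is eventually inactive, because all ratios then tend to 1.

The results do not cover projected or normalized updates, nonlinear critics, or the Natural Actor-Critic. The probability in Proposition 4(a) may be very small when the run starts near the optimum. For $\lambda>0$ we have the sufficient condition $\gamma w_+<w_-$, but not the exact threshold on the weights.

## 6. Conclusions

A fixed database, a bounded intensity and vanishing step-sizes do not ensure that an Actor-Critic with experience replay becomes on-policy in the limit. With a linear critic and no projections, the importance weights can sustain the mismatch that they were meant to correct. On a two-state problem this turns almost sure convergence to the best policy into divergence with positive probability. Stability is recovered with critic step-sizes $o(1/t)$ or, for one-step estimators, with weights whose largest and smallest values differ by a factor of at most $(1+\sqrt{1-\gamma^2})/(1-\sqrt{1-\gamma^2})$. Neither the order $1/t$ nor this factor can be improved.

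## References

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. In *Proceedings of the 12th International Conference on Machine Learning*.

Daley, B., White, M., Amato, C., & Machado, M. C. (2023). Trajectory-aware eligibility traces for off-policy reinforcement learning. In *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2301.11321.

Di Castro Shashua, S., Mannor, S., & Di Castro, D. (2022). Analysis of stochastic processes through replay buffers. In *Proceedings of the 39th International Conference on Machine Learning*. arXiv:2206.12848.

Espeholt, L., et al. (2018). IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. In *Proceedings of the 35th International Conference on Machine Learning*.

Graves, E., Imani, E., Kumaraswamy, R., & White, M. (2023). Off-policy actor-critic with emphatic weightings. *Journal of Machine Learning Research*, *24*. arXiv:2111.08172.

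Kimura, H., & Kobayashi, S. (1998). An analysis of actor/critic algorithms using eligibility traces: Reinforcement learning with imperfect value functions. In *Proceedings of the 15th International Conference on Machine Learning*, (pp. 278–286).

Lin, L.-J. (1992). Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, *8*, 293–321.

Maei, H. R. (2018). Convergent actor-critic algorithms under off-policy training and function approximation. arXiv:1802.07842.

Mihatsch, O., & Neuneier, R. (2002). Risk-sensitive reinforcement learning. *Machine Learning*, *49*, 267–290.

Munos, R., Stepleton, T., Harutyunyan, A., & Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. In *Advances in Neural Information Processing Systems*, vol. 29.

Robbins, H., & Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, (pp. 233–257). Academic Press.

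Schapire, R. E., & Warmuth, M. K. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, *22*, 95–121.

Tsitsiklis, J. N., & Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, *42*(5), 674–690.

Wang, Z., et al. (2017). Sample efficient actor-critic with experience replay. In *International Conference on Learning Representations*. arXiv:1611.01224.

Wawrzyński, P. (2009). Real-time reinforcement learning by sequential Actor-Critics and experience replay. *Neural Networks*, *22*(10), 1484–1497.

Ying, C., Hao, Z., Zhou, X., Su, H., Yan, D., & Zhu, J. (2023). On the reuse bias in off-policy reinforcement learning. In *Proceedings of the 32nd International Joint Conference on Artificial Intelligence*. arXiv:2209.07074.
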